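# Coded Federated Learning with Optimal Storage and Variance Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coded federated learning (CFL) keeps a coded copy of the clients' data at the server and uses it in place of the gradients of stragglers. Erasure coding suggests that this copy need only be as large as the data that go missing. This paper shows that it can have to be far larger, and determines its size for linear regression. Suppose that $n$ clients hold $l\le d$ samples each in dimension $d$, that $m=nl$, and that $s$ clients straggle. In high dimension, with arbitrarily small gradient noise, reducing the straggler variance by a factor $\eta$ takes

$$\Theta\Big(\min\Big\{md\log\frac1\eta,\ d^2\log(2+\chi)\Big\}\Big)\ \text{bits},\qquad \chi=\frac{m^2}{\eta sld}.$$

The lower bound covers every encoder and every aggregation rule. The two terms are attained by storing the quantized data and the quantized Gram matrix. By comparison, stochastic coded federated learning needs $\Omega(d^2\chi)$ stored numbers. The main tool is a theorem that, for any data distribution and any code, linear aggregation is nearly optimal once a negligible amount of information is added to the code. We also show that one extra exchange per epoch can save a factor of order $n/\log n$.

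## I. Introduction

Much of the data used to train learning models is produced on edge devices and cannot be collected in raw form. Federated learning (FL) [1] leaves the data on these devices and has a server aggregate their gradients. Some gradients miss the deadline in each epoch. When the local datasets differ, these stragglers add variance to the aggregate.

Coded federated learning (CFL) [2], [3] lets the server stand in for the stragglers. Each client uploads random combinations of its samples before training, and the server sums them into one composite parity dataset. Sun, Shao, Li, Mao and Zhang [4] introduced stochastic coded federated learning (SCFL), which adds privacy noise, mini-batch sampling and a bias correction; see also [5]. Their analysis rests on a bound on the gradient variance [4, Lemma 3], whose coding term decays as $1/c$ with $c$ coded samples. Li, Xiao and Skoglund [6] store a noisy Gram matrix instead and adapt the aggregation weights. These are all achievability results, and they leave open how much the server has to store.

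The closest converse is for linear encodings of the data held by workers [7], [8]. It says that the nodes that answer must jointly hold as many symbols as the dataset has. With uncoded clients, this count asks the server only for the $sld$ symbols that are missing. A parity of that size, or its lossy Wyner–Ziv analogue [9], would suffice if the server had the survivors' data. It has only their gradients, however, and the encoder does not know at which model they will be evaluated. Restricted access is known to obstruct distributed compression in the bit-probe model [10], but that result does not apply to matrix–vector products.

In this paper, we determine the optimal storage up to absolute constants. To our knowledge, this is the first converse for the size of the coded dataset in CFL. The factor $\chi$ in the storage of SCFL can be reduced to $\log(2+\chi)$, and no further unless storing all the data is cheaper. In particular, when $m\le d$, compensating for one straggler costs as much as replicating all $n$ clients.

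The proof reduces arbitrary aggregation rules to linear ones through a conditional central limit theorem. It starts from the entropy decomposition used by Reeves [11], whose bounds concern few projections of a random vector. Here the output has dimension $nd$ and the input is one Gaussian vector of dimension $d$. We handle this by splitting the noise, together with three known ideas: pinning [12], [13], Stein kernels [14], and bounding mutual information by Fisher information [15].

## II. System Model

### A. Federated Linear Regression with Stragglers

There are $n\ge2$ clients. Client $i$ holds $X_i\in\mathbb R^{l\times d}$ with $l\le d$. We write $X=(X_1,\dots,X_n)$, $m=nl$, $A_i=X_i^{\mathsf T}X_i$ and $H=\sum_iA_i$. More than $d$ samples per client would give no new matrices $A_i$. Labels only shift each gradient by a fixed vector, so we set them to zero. The full gradient at a model $w\in\mathbb R^d$ is then $Hw$.

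Matrix norms $\|\cdot\|$ are spectral and logarithms are natural. The symbols $O$, $\Theta$ and $\gtrsim$ hide absolute constants only.

**Assumption 1.** $\|X_i\|\le1$ for every $i$.

This implies the entrywise bound assumed in [4], and it gives $\|A_i\|_F^2\le l$.

In an epoch, the server broadcasts $w\sim\mathcal N(0,I_d)$. A uniformly random set $\mathcal S$ of $s$ clients straggles, where $1\le s\le n/2$. Every other client returns

$$g_i=A_iw+\nu z_i,\qquad z_i\sim\mathcal N(0,I_d).$$

The level $\nu>0$ models gradient noise. The variables $w$, $\mathcal S$ and $z_i$ are independent of each other and of everything generated before the epoch.

### B. Coding and Storage Models

A *code* is any randomized map from $X$ to coded data $M$, applied before the epoch. It may use the data of all clients jointly. An *aggregation rule* is any function $\hat g$ of $(M,w,\mathcal S,(g_i)_{i\notin\mathcal S})$. The variance of the scheme is

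$$\rho=\sup_X\ \mathbb E\|\hat g-Hw\|^2,$$

with the supremum taken under Assumption 1. As in [4, Lemma 3], the model is independent of the code's randomness.

For any vectors $v_i$ with mean $\bar v$, sampling without replacement gives

$$\mathbb E\Big\|\frac n{n-s}\sum_{i\notin\mathcal S}v_i-\sum_iv_i\Big\|^2=\frac{ns\sum_i\|v_i-\bar v\|^2}{(n-s)(n-1)}\le\frac{4s}n\sum_i\|v_i\|^2.\tag{1}$$

Reweighting the survivors therefore achieves $\rho\le4sl+2n\nu^2d$ without coded data. We ask for $\rho\le\eta sl$ with $\eta<1$.

A code has *size* $R$ if $M$ takes at most $e^R$ values. Let $R^*(\eta)$ be the least size that allows $\rho\le\eta sl$. We will bound the *leakage* $\mathcal I=\sup_{P_X}I(X;M)$, which is at most $R$. Public randomness can be included in $M$ without affecting this inequality.

## III. Storage-Efficient Coded Federated Learning

This section gives two schemes. We assume $\nu^2\le\eta l/(4nd)$.

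### A. Coded Data Preparation

For $\delta\le1$, the unit ball of an $N$-dimensional real normed space contains a $\delta$-net of at most $(3/\delta)^N$ points. If $Y,\hat Y\in\mathbb R^{k\times d}$ lie in the spectral unit ball and $\|Y-\hat Y\|\le\delta$, then

$$\|Y^{\mathsf T}Y-\hat Y^{\mathsf T}\hat Y\|_F\le2\delta\sqrt k.\tag{2}$$

*Replication code.* Store a net point $\hat X_i$ for each $X_i$, with $\delta=\sqrt{\eta/32}$. The size is $md\log(3/\delta)$. Put $\hat A_i=\hat X_i^{\mathsf T}\hat X_i$.

*Gram code.* We use a dyadic covering of the kind used for Schatten classes [16]. Since $\operatorname{tr}H\le m$, the $k$-th largest eigenvalue of $H$ is at most $m/k$. Grouping the indices $2^b\le k<2^{b+1}$ gives

$$H=\sum_{0\le b\le\log_2d}m2^{-b}\,Y_b^{\mathsf T}Y_b,\qquad Y_b\in\mathbb R^{2^b\times d},\quad\|Y_b\|\le1.$$

Store each $Y_b$ to accuracy $\delta2^b/d$, where $\delta=\min\{1,1/(7\sqrt\chi)\}$ and $\chi=m^2/(\eta sld)$. The size is

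$$\sum_b2^bd\,\log\frac{3d}{\delta2^b}=O\big(d^2\log(2+\chi)\big).$$

Let $\hat H$ be the resulting approximation of $H$.

### B. Gradient Aggregation

With the replication code, the server outputs

$$\hat g=\sum_i\hat A_iw+\frac n{n-s}\sum_{i\notin\mathcal S}(g_i-\hat A_iw).$$

By (1) and (2), $\rho\le16\delta^2sl+2n\nu^2d\le\eta sl$.

With the Gram code, the server outputs $\hat Hw$. By (2),

$$\|H-\hat H\|_F\le\sum_b\frac{2\delta m2^{b/2}}d\le\frac{7\delta m}{\sqrt d}\le\sqrt{\eta sl},$$

so again $\rho\le\eta sl$.

## IV. Theoretical Analysis

### A. Aggregation Analysis

We use the Gaussian logarithmic Sobolev inequality [17]. If $\varphi_K$ is the density of $\mathcal N(0,K)$, then every smooth positive density $p$ satisfies

$$D(p\,\|\,\varphi_K)\le\tfrac12\,\mathbb E_p\|K^{1/2}\nabla\log(p/\varphi_K)\|^2.\tag{3}$$

The following lemma allows arbitrary dependence among the entries of $B$.

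**Lemma 1.** *Let $B$ be a bounded random matrix. Let $w,z',z''$ be standard Gaussian vectors, independent of $B$ and of each other. Define*

$$z=\frac{z'+z''}{\sqrt2},\qquad y=Bw+\nu z,\qquad\xi=\Big(w,\ Bw+\frac{\nu z'}{\sqrt2}\Big),$$

*and put $K=\mathbb E BB^{\mathsf T}+\nu^2I$ and $\Delta=BB^{\mathsf T}-\mathbb E BB^{\mathsf T}$. Then*

$$\mathbb E\,D\big(P_{y|w}\,\|\,\mathcal N(0,K)\big)\le\nu^{-2}\,\mathbb E\|\mathbb E[B|\xi]\|_F^2+\nu^{-4}\,\mathbb E\|\mathbb E[\Delta|\xi]\|_F^2.$$

*Proof.* Let $\Psi$ be a bounded matrix function of $B$. Exchanging $z'$ and $z''$ leaves $(B,w,y)$ unchanged, so $\mathbb E[\Psi z|w,y]=\sqrt2\,\mathbb E[\Psi z''|w,y]$. The pair $(w,y)$ is a function of $(\xi,z'')$, and $\mathbb E[\Psi z''|\xi,z'']=\mathbb E[\Psi|\xi]z''$. Jensen's inequality gives

$$\mathbb E\|\mathbb E[\Psi z|w,y]\|^2\le2\,\mathbb E\|\mathbb E[\Psi|\xi]\|_F^2.\tag{4}$$

The divergence to be bounded equals $I(w;y)+D(P_y\|\mathcal N(0,K))$.

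For the first term, $\nabla_w\log p(y|w)=\mathbb E[B^{\mathsf T}z|w,y]/\nu$. Apply (3) to the law of $w$ given $y$, and then (4) with $\Psi=B^{\mathsf T}$. This gives

$$I(w;y)\le\tfrac12\mathbb E\|\nabla_w\log p(y|w)\|^2\le\nu^{-2}\,\mathbb E\|\mathbb E[B|\xi]\|_F^2.$$

For the second term, $(z,y)$ is Gaussian given $B$, with $\mathbb E[z|B,y]=\nu(K+\Delta)^{-1}y$. Hence $\mathbb E[(K+\Delta)z|y]=\nu y$. Since $\nabla\log p(y)=-\mathbb E[z|y]/\nu$, we obtain

$$y+K\nabla\log p(y)=\mathbb E[\Delta z|y]/\nu.$$

By (3) and $K\succeq\nu^2I$, the second term is at most $\mathbb E\|\mathbb E[\Delta z|y]\|^2/(2\nu^4)$. Jensen's inequality and (4) with $\Psi=\Delta$ finish the proof. ∎

We now apply Lemma 1 to the server's posterior.

**Theorem 1.** *Let $X$ have any distribution satisfying Assumption 1. Let $M$ be any coded data, $0<\nu\le1$, and $T\ge1$ an integer. There is an enlargement $M'$ of $M$, generated before the epoch, with*

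$$I(X;M')\le I(X;M)+(T-1)m/\nu^2,$$

*and there are matrices $F_0$ and $(F_i)_{i\notin\mathcal S}$, depending only on $(M',\mathcal S)$, with the following property. As an estimate of the missing gradient $\sum_{i\in\mathcal S}A_iw$, the vector*

$$F_0w-\sum_{i\notin\mathcal S}F_ig_i$$

*has mean squared error within $30n^3m/(\nu^4T)$ of that of the best function of $(M',w,\mathcal S,(g_i)_{i\notin\mathcal S})$.*

*Proof.* Stack the $A_i$ into $A\in\mathbb R^{nd\times d}$, so that $\|A\|^2\le n$ and $\|A\|_F^2\le m$. For $t\le T$, let $\xi_t=(w^{(t)},Aw^{(t)}+\nu z^{(t)}/\sqrt2)$ with fresh standard Gaussian vectors. Each $\xi_t$ adds at most $\mathbb E\|Aw^{(t)}\|^2/\nu^2\le m/\nu^2$ to the information about $X$.

Let $\Phi=(2\sqrt nA,\ AA^{\mathsf T})$, so that $\|\Phi\|_F^2\le5nm$. The martingale $\mathbb E[\Phi|M,\xi_1,\dots,\xi_t]$ has orthogonal increments. For some $t<T$, its increment $(2\sqrt nE_1,E_2)$ from $t$ to $t+1$ therefore has mean squared norm at most $5nm/T$. Set

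$$M'=(M,\xi_1,\dots,\xi_t),\qquad\bar A=\mathbb E[A|M'],\qquad B=A-\bar A.$$

Apply Lemma 1 conditionally on $M'$. Observing its variable $\xi$ is equivalent to observing $\xi_{t+1}$, and

$$\mathbb E[B|M',\xi]=E_1,\qquad\mathbb E[\Delta|M',\xi]=E_2-E_1\bar A^{\mathsf T}-\bar AE_1^{\mathsf T}.$$

The last matrix has Frobenius norm at most $\|E_2\|_F+2\sqrt n\|E_1\|_F$. Define $y_i=(A_i-\bar A_i)w+\nu z_i$ for all $n$ clients. We conclude that

$$\mathbb E\,D\big(P_{y|M',w}\,\|\,\mathcal N(0,K)\big)\le\frac{15nm}{\nu^4T},\tag{5}$$

where $K$ depends only on $M'$ and $K\preceq(n+1)I$.

Under $\mathcal N(0,K)$, the sum $\sum_{i\in\mathcal S}y_i$ given $(y_i)_{i\notin\mathcal S}$ is Gaussian. Its mean has the form $-\sum_{i\notin\mathcal S}F_iy_i$, and its covariance is at most $s(n+1)I\preceq n^2I$. The Donsker–Varadhan inequality with a linear test function shows that any law $P$ satisfies

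$$\|\mathbb E_Px-b\|^2\le2\|\Lambda\|\,D(P\,\|\,\mathcal N(b,\Lambda)).$$

Combine this with (5), the chain rule and data processing. The true conditional mean of $\sum_{i\in\mathcal S}y_i$ is then within mean squared distance $30n^3m/(\nu^4T)$ of $-\sum_{i\notin\mathcal S}F_iy_i$.

The stragglers' noise is independent of all observations. This conditional mean thus equals that of the missing gradient, minus the known term $\sum_{i\in\mathcal S}\bar A_iw$. Substituting $y_i=g_i-\bar A_iw$ defines $F_0$, and the orthogonality principle gives the claim. ∎

**Remark 1.** Parity and binning decoders use side information to select one of many separated candidates. Theorem 1 limits what such nonlinear decoding can gain from one gradient per client. For fixed $n$ and $\nu$, take $T=\lceil\sqrt d\rceil$. The added information is $O(ld^{1/2})$ and the added error is $O(ld^{-1/2})$, while the relevant scales are $ld$ and $l$.

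### B. Storage Analysis

The converse needs the following conditions, where $\eta_0$ is a small and $C_0$ a large absolute constant.

**Assumption 2.** $\eta\le\eta_0$, $\ \nu^2\le\eta l/(4nd)$ and $d\ge C_0n^5/(\eta\nu^6)$. If $sl<d<m$, then also $d\ge2^{n+2}$.

For fixed $n$, $\eta\le\eta_0$ and $l/d$, these hold for every sufficiently small $\nu>0$ once $d$ is large.

We first construct the hard datasets. Let $h=\lfloor d/2\rfloor\ge d/3$ and $l'=\min\{l,h\}\ge l/3$. A *design* consists of a bit $\beta\in\{0,1\}$ and sets of clients $\mathcal T_1,\dots,\mathcal T_h$, with each client in at most $l'$ sets. Take independent vectors $u_{ik}\sim\mathcal N(0,I_h)$. Whenever $i\in\mathcal T_k$, give client $i$ the sample

$$\tfrac15\big(h^{-1/2}x_{ik},\ e_k\big),\qquad x_{ik}=u_{ik}+\beta u_{0k},$$

where $e_k$ is the $k$-th basis vector of $\mathbb R^{d-h}$. Its other samples are zero. Let $u_k$ collect the $u_{ik}$ with $i\in\mathcal T_k$, together with $u_{0k}$ if $\beta=1$. Let $\gamma$ be the standard Gaussian law of $u=(u_k)_k$.

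Let $Z_i$ be the matrix with rows $x_{ik}$. Assumption 1 holds if $\|Z_i\|^2\le24h$ for all $i$. A standard Gaussian matrix with both sides at most $h$ has norm above $2\sqrt h+t$ with probability at most $e^{-t^2/2}$ [18]. The entries of $Z_i$ have variance at most $2$, so the condition fails with probability at most $ne^{-h}$. This is at most $1/2$ since $h\ge n$.

Our prior is $\gamma$ conditioned on this event. For any $M'$ generated from $X$, it satisfies

$$\mathbb E\,D(P_{u|M'}\,\|\,\gamma)\le I(X;M')+\log2.\tag{6}$$

Fix a scheme with $\rho\le\eta sl$ and finite leakage $\mathcal I$. Apply Theorem 1 to this prior with $T=\lceil60n^4/(\eta\nu^4)\rceil$, and set $F_i=I$ for $i\in\mathcal S$. Let $F_i'$ be the upper left $h\times h$ block of $F_i$. Define $L_k$ by

$$L_ku_k=\sum_{i\in\mathcal T_k}F_i'x_{ik}.$$

The next lemma expresses both the error and the leakage through one family of matrices.

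**Lemma 2.** *Under Assumption 2, there are matrices $0\prec Q_k\preceq I$, depending only on $M'$, such that*

$$\varepsilon_k=\tfrac1h\operatorname{tr}(L_kQ_kL_k^{\mathsf T})\quad\text{and}\quad r_k=-\tfrac1h\log\det Q_k$$

*satisfy, with $C_1=5100$,*

$$\sum_k\mathbb E\varepsilon_k\le C_1\eta sl,\qquad\frac h2\sum_k\mathbb Er_k\le\mathcal I+1+\frac{60ld}{C_0}.\tag{7}$$

*Proof.* Let $\Gamma_k=\operatorname{Cov}(u_k|M')$. Obtain $Q_k$ by replacing each eigenvalue $\lambda$ of $\Gamma_k$ with $\min\{e\lambda,1\}$.

Relative entropy with respect to a product law is superadditive, and Gaussians maximize entropy for a given covariance. Hence

$$D(P_{u|M'}\|\gamma)\ge\tfrac12\sum_k\operatorname{tr}(\Gamma_k-I-\log\Gamma_k)\ge-\tfrac12\sum_k\log\det Q_k.$$

The second bound in (7) follows from (6) and $(T-1)m/\nu^2\le60n^5l/(\eta\nu^6)\le60ld/C_0$.

Next, $\hat g-\sum_{i\notin\mathcal S}g_i$ estimates the missing gradient with error at most $2\eta sl+2n\nu^2d\le2\eta sl+\eta l/2$. The linear estimate of Theorem 1 loses at most another $\eta l/2$. Averaging its error over $w$ and the noise gives

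$$\mathbb E\Big\|\sum_{i=1}^nF_iA_i-F_0\Big\|_F^2\le3\eta sl.$$

Column $h+k$ of $A_i$ is $\frac1{25}(h^{-1/2}x_{ik},e_k)$ if $i\in\mathcal T_k$, and zero otherwise. The first $h$ entries of column $h+k$ of the displayed matrix are therefore $L_ku_k/(25\sqrt h)$ plus a function of $(M',\mathcal S)$. Thus

$$\sum_k\mathbb E\operatorname{tr}(L_k\Gamma_kL_k^{\mathsf T})\le1875\,h\eta sl.$$

The first bound in (7) follows from $Q_k\preceq e\Gamma_k$. ∎

We use two designs. Put

$$N=\min\{h,nl'\},\qquad q=\max\{1,\lfloor nl'/h\rfloor\}.$$

Then $m/6\le Nq\le nl'$ and $m/(3d)\le q\le n$.

The first design shows that sharing the coded data among $q$ clients costs $\log q$ in precision.

**Lemma 3.** *Under Assumption 2, some design gives $\sum_k\mathbb Er_k\ge\frac N2\log(1+q/\sqrt\eta)$.*

*Proof.* See Appendix A. ∎

The second design exploits the fact that the same $F_i$ serve all $k$. If the rule relies on the survivors, it must cancel their contributions even where no straggler has data. If it does not, the code must describe each client separately.

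**Lemma 4.** *Under Assumption 2, if $q\ge2$, $sq\le n/2$ and $h\ge2^{n+1}$, then some design gives*

$$\sum_k\mathbb Er_k\ge\frac h{32}\min\Big\{\log\frac h{64C_1sl},\ q\log\frac1{770C_1\eta}\Big\}.$$

*Proof.* See Appendix B. ∎

These lemmas yield the main result.

**Theorem 2.** *Under Assumptions 1 and 2,*

$$R^*(\eta)=\Theta\Big(\min\Big\{md\log\frac1\eta,\ d^2\log\Big(2+\frac{m^2}{\eta sld}\Big)\Big\}\Big).\tag{8}$$

*The same lower bound holds for the leakage $\mathcal I$ of every scheme with $\rho\le\eta sl$.*

*Proof.* Section III gives the upper bound. For the lower bound, put $\mu=m/d$ and $\kappa=d/(sl)$, so that $\chi=\mu^2\kappa/\eta$.

Lemmas 2 and 3 bound $\mathcal I+1+60ld/C_0$ from below by a constant times $d\min\{m,d\}\log((1+\mu)/\eta)$. This expression is at least $ld$. For large $C_0$ we therefore have $1+60ld/C_0\le\mathcal I$ and

$$\mathcal I\gtrsim d\min\{m,d\}\log\frac{1+\mu}\eta.\tag{9}$$

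If $\mu\le6$, then (9) is at least a constant times the first term in (8). If $\mu>6$ and $\kappa\le(192C_1)^2$, it is at least a constant times the second.

In the remaining case, $sl<d<m$, so $h\ge2^{n+1}$. Also $q\ge\mu/3>2$ and $sq\le3n/\kappa\le n/2$, so Lemma 4 applies. We have $h/(64C_1sl)\ge\sqrt\kappa$, and $770C_1\eta\le\sqrt\eta$ for small $\eta_0$. Lemma 2 now gives

$$\mathcal I\gtrsim d^2\min\Big\{\log\kappa,\ \mu\log\frac1\eta\Big\}.$$

Add this to (9) and use $\log(2+\chi)\le2\log((1+\mu)\kappa/\eta)$. ∎

**Remark 2 (Storage–variance tradeoff).** Consider SCFL without privacy noise or mini-batch sampling. Its coded gradient is a Wishart estimate of $Hw$, with variance $((\operatorname{tr}H)^2+\|H\|_F^2)/c$. It enters the aggregate with weight $1/2$. If each $X_i$ has orthonormal rows, then $\operatorname{tr}H=m$, so $\rho\ge m^2/(4c)$. Reaching $\rho\le\eta sl$ thus takes $cd\ge d^2\chi/4$ stored numbers. The Gram code needs $O(d^2\log(2+\chi))$ bits. By Theorem 2, no code improves on the better of the Gram and replication codes by more than a constant factor.

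**Remark 3 (No parity gain).** For $m\le d$, (8) is $\Theta(md\log(1/\eta))$ for every $s$. This exceeds the description of the missing data by a factor of order $n/s$. Since the bound applies to leakage, secret projections and privacy noise cannot avoid it: the coded data must carry $\Omega(\log(1/\eta))$ nats per entry of the raw dataset. For $l=d$, (8) is $\Theta(d^2\log(n/\eta))$. Storing the Gram matrix, as in [6], is then order-optimal, and its precision must grow with $n$.

### C. Mini-Batch Analysis

For small datasets, a direct argument removes Assumption 2. It covers the exact mini-batch gradients of [4].

**Theorem 3.** *Let $l\ge2$ and $m\le d/2$. Suppose that each survivor returns both $X_i^{\mathsf T}S_iX_iw$ and $X_iw$ without noise. The sampling matrices $S_i$ are known to the server and independent of everything else. Under Assumption 1, any scheme with $\rho\le\eta sl$ has*

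$$\mathcal I\ge\frac{md}{24}\log\frac1{6800\eta}-1.$$

*Proof.* We may assume $6800\eta<1$. Use the design with $\beta=0$ in which each client is the only member of $l$ sets. Let $w'$ be the first $h$ coordinates of $w$, and let $w_i\in\mathbb R^l$ be the coordinates belonging to client $i$. Put

$$b_i=5X_iw=h^{-1/2}Z_iw'+w_i.$$

The first $h$ coordinates of $Hw$ are $\sum_iZ_i^{\mathsf T}b_i/(25\sqrt h)$.

Generate $w$ from $\tilde w\sim\mathcal N(0,I_d)$ by redrawing the blocks $w_j$ with $j\in\mathcal S$. Define $\tilde b_i$ from $\tilde w$, and let

$$\mathcal G=\big(\tilde w,\ (S_i,\ Z_iw',\ Z_i^{\mathsf T}S_i\tilde b_i)_{i\le n}\big).$$

The server's observations and all the $b_i$ are functions of $M$, $\mathcal G$, $\mathcal S$ and $(w_j)_{j\in\mathcal S}$. The last two are independent of $(Z,M,\mathcal G)$, where $Z=(Z_i)_i$. With $\bar Z=\mathbb E[Z|M,\mathcal G]$, averaging over the redrawn blocks gives

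$$625h\,\eta sl\ge\mathbb E\Big\|\sum_i(Z_i-\bar Z_i)^{\mathsf T}b_i\Big\|^2\ge\frac sn\,\mathbb E\|Z-\bar Z\|_F^2.$$

The variable $\mathcal G$ reveals one right product and then one left product of each $Z_i$. Under $\gamma$ and given $\mathcal G$, the projection of $Z$ onto some $\mathcal G$-measurable subspace of dimension $N'=n(l-1)(h-1)\ge mh/4$ is therefore standard Gaussian. Let $\Gamma$ be the true covariance of this projection given $(M,\mathcal G)$. The last display gives $\mathbb E\operatorname{tr}\Gamma\le2500\eta N'$. By (6), the chain rule and Jensen's inequality,

$$\mathcal I+1\ge\tfrac12\mathbb E\operatorname{tr}(\Gamma-I-\log\Gamma)\ge\frac{N'}2\log\frac1{2500e\eta}.$$

Finally, $N'/2\ge md/24$. ∎

## V. Examples with Additional Exchanges

The converses concern one exchange per epoch. Two examples show that they fail when the server can put follow-up requests to the survivors. Let $s=1$ and let $j$ be the straggler. Every real number returned carries independent noise of variance $\nu^2\le\eta l/(4nd)$.

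### A. Additive Parity

This example uses the two-step gradient evaluation of Lee et al. [19]. Store $P=\sum_iX_i$ as $\hat P$, to spectral accuracy $\delta=\sqrt\eta/9$. The size is $ld\log(3n/\delta)$. The matrix $\hat X=\hat P-\sum_{i\ne j}X_i$ is within $\delta$ of $X_j$.

In the first exchange, the survivors return $g_i$ and $X_iw$. The server obtains a noisy copy $b$ of $\hat Xw$ and broadcasts it. In the second, the survivors return $X_i^{\mathsf T}b$. The server obtains a noisy copy of $\hat X^{\mathsf T}b$ and adds $\sum_{i\ne j}g_i$. The variance is at most

$$9\delta^2l+\big(2+(1+\delta)^2\big)n\nu^2d\le\eta l.$$

Two exchanges thus need size $O(ld\log(n/\eta))$. In the range of Theorem 3 and for small $\eta$, the first exchange alone needs $\Omega(nld\log(1/\eta))$.

### B. Multiplicative Parity

Let $l=d$. The matrix $U_i=A_i+\sqrt{-1}\,(I-A_i^2)^{1/2}$ is unitary and has real part $A_i$. Store $P=U_1\cdots U_n$ by a net point in the complex spectral unit ball, with $\delta=\sqrt\eta/2$. The size is $2d^2\log(3/\delta)$. We have

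$$A_jw=\operatorname{Re}\big[(U_1\cdots U_{j-1})^*\,P\,(U_{j+1}\cdots U_n)^*w\big].$$

The server evaluates this in $n-1$ exchanges, asking each survivor in turn to apply $U_i^*$ to a vector. All factors are contractions. After $\sum_{i\ne j}g_i$ is added, the variance is at most $\delta^2d+3n\nu^2d\le\eta d$. The size is $O(d^2\log(1/\eta))$ for small $\eta$, so the $\log n$ in Remark 3 disappears.

## VI. Conclusions

We determined, up to absolute constants, how much coded data a server needs to compensate for stragglers in federated linear regression. With one gradient per client, it should store either the quantized data or the quantized Gram matrix. Parity codes regain their advantage when further exchanges are allowed.

The bounds concern the variance in one epoch, at a model independent of the code, and do not bound the convergence of an adaptive training run. We did not optimize the constants. It remains open whether Theorem 2 holds with noiseless gradients for all $m$, with polynomial dimension when $sl<d<m$, or with arbitrary short replies in place of gradients.

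## Appendix

### A. Proof of Lemma 3

Take $\beta=1$. List the clients cyclically, and let $\mathcal T_1,\dots,\mathcal T_N$ be consecutive blocks of $q$ clients. The other sets are empty. Since $Nq\le nl'$, this is a design.

Fix $k\le N$ and let $a=|\mathcal T_k\cap\mathcal S|$. This variable is independent of $M'$ and has mean $qs/n$. Suppose $a\ge1$. Define $v$, indexed by $\{0\}\cup\mathcal T_k$, by

$$v_0=\frac aq,\qquad v_i=\mathbf 1\{i\in\mathcal S\}-\frac aq,$$

and put $V=a^{-1/2}v\otimes I_h$. This matrix has three properties.

- Since $v_i+v_0=\mathbf 1\{i\in\mathcal S\}$ and $F_i'=I$ on $\mathcal S$, we have $L_kV=\sqrt a\,I$.
- Since $\|v\|^2=a^2/q^2+a-a^2/q\le a$, we have $V^{\mathsf T}V\preceq I$.
- We have $\mathbb E[VV^{\mathsf T}|a]\preceq I/q$. Indeed, $\mathbb E[vv^{\mathsf T}|a]$ is block diagonal. Its first block is $a^2/q^2\le a/q$. Its second block is zero if $q=1$, and otherwise has norm $a(q-a)/(q(q-1))\le a/q$.

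Let $P=(Q_k^{-1}-I)^{1/2}$ and $Y=V^{\mathsf T}P^2V$. The projection onto the range of $Q_k^{-1/2}V$ is at most $I$, so $Q_k\succeq V(V^{\mathsf T}Q_k^{-1}V)^{-1}V^{\mathsf T}$. The first two properties then give

$$\varepsilon_k\ge\frac ah\operatorname{tr}(I+Y)^{-1}.$$

Also $\det(I+qY)=\det(I+qPVV^{\mathsf T}P)$. The third property and concavity of $\log\det$ give

$$\mathbb E[\log\det(I+qY)\,|\,M',a]\le\log\det(I+P^2)=hr_k.$$

Let $\theta=\eta^{-1/2}$. Every $y\ge0$ satisfies

$$\frac{1+\theta}{1+y}+\frac{\log(1+qy)}{\log(1+q\theta)}\ge1,$$

as one sees by separating $y\le\theta$ from $y>\theta$. Average this over the eigenvalues of $Y$, multiply by $a$, and take expectations. The event $a=0$ causes no loss because $\varepsilon_k\ge0$. We get

$$(1+\theta)\,\mathbb E\varepsilon_k+\frac{qs}n\cdot\frac{\mathbb Er_k}{\log(1+q\theta)}\ge\frac{qs}n.$$

Sum over $k\le N$. By (7), for small $\eta_0$ the first terms total at most $2C_1\sqrt\eta\,sl\le sl/12\le Nqs/(2n)$. The claim follows. ∎

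### B. Proof of Lemma 4

Take $\beta=0$. Let the sets of *type 0* list every $(q-1)$-subset of clients equally often, and let those of *type 1* list every $q$-subset equally often. Since $h\ge2^{n+1}$, each type can be given between $h/4$ and $h/2$ indices. The other sets are empty. Each client lies in at most $hq/n\le l'$ sets, so this is a design. Since $q\ge2$, we also have $N=h$ and $hq\ge m/6$.

Given $\mathcal S$, draw a uniform $(q-1)$-set $\mathcal T$ of survivors and a uniform straggler $j$. Draw $k_0$ uniformly among the indices with $\mathcal T_{k_0}=\mathcal T$, and $k_1$ uniformly among those with $\mathcal T_{k_1}=\mathcal T\cup\{j\}$. Write $L=L_{k_0}$. Placing the block of $j$ first, we have $L_{k_1}=[\,I\ \ L\,]$.

Because $sq\le n/2$, at least half of all $(q-1)$-sets avoid $\mathcal S$. The fraction of $q$-sets that meet $\mathcal S$ exactly once is

$$\frac{sq}n\binom{n-s}{q-1}\Big/\binom{n-1}{q-1}\ge\frac{sq}{2n}.$$

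Given $\mathcal S$, the index $k_0$ is therefore uniform on at least $h/8$ values, and $k_1$ on at least $hsq/(8n)\ge sl/48$ values. By (7) and Markov's inequality, with probability at least $1/2$,

$$\varepsilon_{k_0}\le32C_1\eta sl/h\qquad\text{and}\qquad\varepsilon_{k_1}\le192C_1\eta.\tag{10}$$

We use Fischer's inequality: the determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Let $p=\lceil h/2\rceil$. If $0\prec Q\preceq I$ and $W$ has $p$ orthonormal columns, it gives $\det Q\le\det(W^{\mathsf T}QW)$. By the AM–GM inequality,

$$-\frac1h\log\det Q\ge\frac12\log\frac p{\operatorname{tr}(W^{\mathsf T}QW)}.\tag{11}$$

The matrix $L$ has $h$ singular values. On the event (10), we distinguish two cases.

*Case 1: at least $p$ singular values are at least $\sqrt\eta$.* Let $W$ contain $p$ corresponding right singular vectors. Then $\eta\operatorname{tr}(W^{\mathsf T}Q_{k_0}W)\le h\varepsilon_{k_0}$. By (10) and (11),

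$$r_{k_0}\ge\frac12\log\frac h{64C_1sl}.$$

*Case 2: otherwise.* At least $p$ singular values are below $\sqrt\eta$. Let $W$ contain $p$ corresponding left singular vectors, and let $Q^{(j)}$ be the diagonal block of $Q_{k_1}$ belonging to $j$. We have $[\,W^{\mathsf T}\ \ 0\,]=W^{\mathsf T}L_{k_1}-[\,0\ \ W^{\mathsf T}L\,]$ and $Q_{k_1}\preceq I$. Hence

$$\operatorname{tr}(W^{\mathsf T}Q^{(j)}W)\le2h\varepsilon_{k_1}+2\eta p\le770C_1\eta p.$$

By (11),

$$-\frac1h\log\det Q^{(j)}\ge\frac12\log\frac1{770C_1\eta}.$$

One of the two cases occurs together with (10) with probability at least $1/4$. All the negative log-determinants involved are nonnegative.

Averaged over $\mathcal S$, the index $k_0$ is uniform of type 0, the index $k_1$ is uniform of type 1, and $j$ is uniform in $\mathcal T_{k_1}$. All three are independent of $M'$. If Case 1 has probability at least $1/4$, then

$$\sum_k\mathbb Er_k\ge\frac h4\,\mathbb Er_{k_0}\ge\frac h{32}\log\frac h{64C_1sl}.$$

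Otherwise, Fischer's inequality applied to the $q$ blocks of $Q_{k_1}$ gives

$$\sum_k\mathbb Er_k\ge\frac h4\,\mathbb Er_{k_1}\ge\frac{hq}4\,\mathbb E\Big[-\frac1h\log\det Q^{(j)}\Big]\ge\frac{hq}{32}\log\frac1{770C_1\eta}.$$

This proves the lemma. ∎
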